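# Choosing Zero-Free Random Variables for Saturated Conditional Independence: A Sharp Threshold of Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Link's model of missing data, classical reasoning about saturated conditional independence is approximated by declaring some random variables zero-free. Whether a given declaration recovers a given classical consequence can be tested in almost linear time. We ask how economical a declaration an efficient algorithm can find. Let $n$ be the number of random variables, and fix rational numbers $\alpha,\beta\in(0,1)$. Distinguishing instances where $n^\alpha$ zero-free variables suffice from instances where more than $n-n^\beta$ are necessary takes polynomial time if $\alpha+\beta\le 1$, and is NP-hard if $\alpha+\beta>1$. The hardness holds even if every premise conditions on at most two variables and the conclusion on none. Hence, for every $\varepsilon>0$, it is NP-hard to approximate within $n^{1-\varepsilon}$ either the least number of zero-free variables or the largest number of variables that may keep their zeros. The proof also shows that the minimum weight of a satisfying assignment of a monotone circuit with $N$ gates and unrestricted depth is NP-hard to approximate within $N^{1-\varepsilon}$.

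**Keywords:** Conditional independence, Disperser, Hardness of approximation, Implication, Monotone circuit, $\mathcal S$-3 logic, Zero-free random variable

## 1 Introduction

A conditional independence statement $I(Y,Z\mid X)$ over a set $S$ of random variables is *saturated*, or an *SCI statement*, if $X$, $Y$ and $Z$ partition $S$. Geiger and Pearl axiomatized the implication of such statements [7]. Link extended their theory to probability models in which a marker $\zeta$, called a zero, stands for missing information [15]. There, $I(Y,Z\mid X)$ says nothing about events that have a zero on $X$, and some classical inferences become unsound.

The remedy proposed in [15] is to declare a set $S_\zeta$ of variables *zero-free*. More conclusions follow as $S_\zeta$ grows, and $S_\zeta=S$ restores all classical ones. Each declaration has a price, since events with a zero on the declared variable must be discarded. A user who wants a particular conclusion will therefore look for a small set $S_\zeta$ that justifies it.

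We abbreviate $I(\{a\},S-X-\{a\}\mid X)$ by $\langle a\mid X\rangle$.

**Example 1** Let $S=\{x_1,x_2,x_3,g,h,z,o\}$, let $\Sigma$ consist of
$$\langle x_1\mid\emptyset\rangle,\ \langle x_2\mid\emptyset\rangle,\ \langle x_3\mid\emptyset\rangle,\ \langle g\mid x_2x_3\rangle,\ \langle h\mid x_1\rangle,\ \langle h\mid g\rangle,\ \langle z\mid h\rangle,$$
and let $\varphi=\langle z\mid\emptyset\rangle$. By Lemma 2 below, $\varphi$ follows from $\Sigma$ exactly when $S_\zeta$ contains $\{x_1,h\}$ or $\{x_2,x_3,g,h\}$. ∎

A declaration that is minimal under inclusion is easy to find. Start with $S$, and withdraw variables one at a time as long as the conclusion still follows. The outcome depends on the order. In Example 1, withdrawing $x_1$ first leaves four variables where two would do. We show that in the worst case every polynomial-time strategy fares very badly, unless P = NP. Even when $n^{0.01}$ of the $n$ variables suffice, no such strategy can be guaranteed to leave $n^{0.995}$ of them undeclared.

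**Organization.** Section 2 states the results and compares them with earlier work. Section 3 fixes the definitions. Section 4 translates monotone circuits into SCI statements, and Section 5 proves a gap theorem for these circuits. Section 6 establishes the threshold and its consequences. Section 7 lists open questions.

## 2 Contribution

The first contribution locates the limit of efficient control over zeros. Let $\mu$ be the least number of zero-free variables that recovers a given classical consequence. Table 1 summarizes the results. Below the threshold, it is enough to cut $S$ into blocks and try to spare two of them. The lower bound shows that the exponent achieved by this simple procedure is optimal, unless P = NP.

| Task | Complexity | Reference |
|---|---|---|
| Tell $\mu\le n^\alpha$ from $\mu>n-n^\beta$, where $\alpha+\beta\le1$ | polynomial time | Theorem 2 |
| Tell $\mu\le n^\alpha$ from $\mu>n-n^\beta$, where $\alpha+\beta>1$ | NP-hard | Theorem 3 |
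| Approximate $\mu$, or $n-\mu$, within $n^{1-\varepsilon}$ | NP-hard | Corollary 1 |

Table 1: Choosing zero-free variables, for fixed rational $\alpha,\beta,\varepsilon\in(0,1)$

Earlier work on SCI statements with missing data takes the zero-free variables as given [15], has none of them [16], or studies implication when the underlying set of variables is left undetermined [13]. For data dependencies, the role of zero-free variables is played by NOT NULL attributes [11]. Through the equivalence proved in [15], our threshold also applies to the choice of the parameter $\mathcal S$ in the approximate entailment of Schaerf and Cadoli [18].

The second contribution concerns the *minimum monotone satisfying assignment* problem, which asks for the least number of true inputs that makes a monotone circuit of size $N$ accept. Alekhnovich, Buss, Moran and Pitassi related it to the length of shortest proofs [1]. Dinur and Safra proved it NP-hard to approximate within $2^{(\log N)^{1-o(1)}}$, already at depth three [6]. All earlier NP-hardness factors that we know of are $N^{o(1)}$. Charikar, Naamad and Wirth obtained a polynomial factor from a conjecture on planted dense subgraphs [4]. Theorem 1 gives NP-hardness within $N^{1-\varepsilon}$ for circuits of unrestricted depth. For each fixed depth, in contrast, there is an $O(N^{1-\delta})$-approximation with $\delta>0$ depending on the depth [5].

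The closest predecessors of our proof are due to Umans and to Marx. Umans used dispersers to create polynomial gaps, among others for a variant of the problem in which the accepted sets are closed upwards but the circuit need not be monotone [19]. That variant cannot be used here, because our translation into SCI statements does not admit negation. Marx ruled out fixed-parameter approximation for monotone circuits, under a parameterized hardness assumption, by means of perfect families of hash functions [17].

We combine dispersers and hashing in a decoder that uses no negation. It extends candidate strings one bit at a time, as in [8, 14]. It stores them in the two-wire encoding of [9], and keeps them apart by residues modulo primes [12]. We then substitute the circuit into itself, which is a standard form of self-improvement, compare [2]. Finally, further layers of dispersers force almost every variable to be zero-free and make the threshold sharp. The proof does not use the PCP theorem [3].

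## 3 Preliminaries

### 3.1 Zeros and implication

We follow [15]. Let $S$ be a finite set of random variables and $S_\zeta\subseteq S$. A *probability model* over $(S,S_\zeta)$ gives each variable a finite domain and has a probability distribution $P$ on the product of the domains. The domain of a variable contains $\zeta$ exactly when the variable is outside $S_\zeta$. An *event* of $X\subseteq S$ assigns an element of its domain to each variable in $X$. It is *total* if it does not use $\zeta$. The model *satisfies* $I(Y,Z\mid X)$ if
$$P(\mathbf y,\mathbf z,\mathbf x)\,P(\mathbf x)=P(\mathbf y,\mathbf x)\,P(\mathbf z,\mathbf x)\tag{1}$$
for all total events $\mathbf x$ of $X$ and all events $\mathbf y$ of $Y$ and $\mathbf z$ of $Z$.

We write $\Sigma\models_{S_\zeta}\varphi$ if every model over $(S,S_\zeta)$ that satisfies $\Sigma$ also satisfies $\varphi$. For SCI statements this relation is decidable in polynomial time, and indeed in almost linear time [15, Corollary 5].

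### 3.2 Sufficient sets

**Definition 1** An *instance* consists of a set $S$ of $n$ random variables and a set $\Sigma\cup\{\varphi\}$ of SCI statements over $S$ such that $\Sigma\models_S\varphi$. A set $S_\zeta\subseteq S$ is *sufficient* if $\Sigma\models_{S_\zeta}\varphi$. The least size of a sufficient set is denoted by $\mu$. ∎

Supersets of sufficient sets are sufficient, since $\zeta$ can be added to a domain with probability zero. For fixed rational $\alpha,\beta\in(0,1)$ we study the following promise problem. We consider only values of $n$ large enough that its two cases are disjoint.

> PROBLEM: $\mathrm{Gap}(\alpha,\beta)$
> INPUT: An instance with $\mu\le n^\alpha$ or $\mu>n-n^\beta$
> OUTPUT: Yes in the first case; No in the second

We call such a problem NP-hard if some deterministic polynomial-time reduction maps satisfiable 3-CNF formulae to its first case and unsatisfiable ones to its second. Throughout, $\psi$ is a 3-CNF formula with $m\ge2$ propositional variables and at most $m$ clauses. Adding unused variables makes $m$ as large as we need. We write $[D]=\{1,\dots,D\}$, and logarithms are binary.

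### 3.3 Dispersers

The lower bounds rely on the following result of Guruswami, Umans and Vadhan [10, Theorem 1.5]. For every constant $\eta>0$, all positive integers $k\le\ell$, and every $\delta>0$, there is a map
$$\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^{r'},\qquad d=O(\log\ell+\log(1/\delta)),\qquad r'\ge(1-\eta)k,$$
computable in time polynomial in $\ell$ and $d$, with the following property. If a random string $u$ takes no value with probability above $2^{-k}$, and $j$ is uniform and independent of $u$, then $\mathrm{Ext}(u,j)$ is within statistical distance $\delta$ of the uniform distribution.

We need only a combinatorial consequence. For a map $\Gamma$ defined on $\{0,1\}^\ell\times[D]$, say that a set $T$ *covers* $u$ if $\Gamma(u,j)\in T$ for all $j\in[D]$.

**Lemma 1** *Fix a rational $\gamma>0$. For all integers $\ell,r\ge1$ and $s\ge2$ there is a map $\Gamma:\{0,1\}^\ell\times[D]\to\{0,1\}^r$ with $D\le(\ell s)^{O(1)}$, computable in time $(\ell rs)^{O(1)}$, such that every $T\subseteq\{0,1\}^r$ with $|T|\le(1-1/s)2^r$ covers fewer than $2^{\lceil(1+\gamma)r\rceil}$ strings. The implied constants depend only on $\gamma$.*

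**Proof** Put $k=\lceil(1+\gamma)r\rceil$. If $k>\ell$, a constant map will do. Otherwise take $\mathrm{Ext}$ with $1-\eta=1/(1+\gamma)$ and $\delta=1/(2s)$, and keep the first $r$ output bits. Suppose that $T$ covers $2^k$ strings, and draw $u$ uniformly from them. Then the output always lies in $T$. Its distance from the uniform distribution is thus at least $1/s>\delta$, a contradiction. ∎

## 4 Sufficient sets and monotone circuits

This section shows that sufficient sets can express the certificates of any monotone circuit.

### 4.1 Circuits and certificates

A *monotone circuit* is a directed acyclic graph whose nodes are input gates, AND gates and OR gates, with one gate designated as the output. Inputs have no predecessors, and all other gates have at most two. An empty AND has value 1, and an empty OR has value 0. Longer conjunctions and disjunctions abbreviate binary trees of gates. The circuit *accepts* a set $T$ of inputs if it outputs 1 when exactly the inputs in $T$ have value 1.

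**Definition 2** Let $U$ be a set of gates. Inductively, a gate is *live under $U$* if it belongs to $U$ and is an input, an AND gate all of whose predecessors are live, or an OR gate with a live predecessor. We call $U$ a *certificate* if the output is live under $U$. ∎

Every live gate has value 1 when the live inputs have value 1. Hence the live inputs of a certificate form an accepted set. Conversely, an accepted set together with all non-input gates is a certificate.

### 4.2 The translation

Let $C$ be a monotone circuit with gate set $V$ and output $h$ that accepts the set of all its inputs. Put $S=V\cup\{z,o\}$, where $z$ and $o$ are new, and put $\varphi_C=\langle z\mid\emptyset\rangle$. Let $\Sigma_C$ consist of

- $\langle a\mid X\rangle$ for each input or AND gate $a$, where $X$ is its set of predecessors;
- $\langle a\mid x\rangle$ for each OR gate $a$ and each predecessor $x$ of $a$;
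- $\langle z\mid h\rangle$.

All these statements are saturated and condition on at most two variables.

**Lemma 2** *We have $\Sigma_C\models_{S_\zeta}\varphi_C$ if and only if $S_\zeta\cap V$ is a certificate of $C$. In particular, $(S,\Sigma_C,\varphi_C)$ is an instance with $n=|V|+2$, and $\mu$ is the least size of a certificate.*

**Proof** Liveness refers to $S_\zeta\cap V$. Suppose that $h$ is live, and take a model over $(S,S_\zeta)$ that satisfies $\Sigma_C$. Call a variable *isolated* if it is independent of the set of all other variables.

Let $\langle a\mid X\rangle\in\Sigma_C$, and suppose that all members of $X$ are isolated and zero-free. Then $X$ is independent of $S-X$. Choose an event of $X$ with positive probability. It is total, so (1) applies, and after cancellation it says that $a$ is independent of $S-X-\{a\}$. Thus $a$ is isolated. By induction along the circuit, all live gates are isolated. Since $h$ is live, $z$ is isolated too, so the model satisfies $\varphi_C$.

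Now suppose that $h$ is not live. As in the completeness proof of [15], we use two events of probability one half. Gates outside $S_\zeta$ take $\zeta$ in both events. Live gates take 0 in both. All other variables, including $z$ and $o$, take 0 in the first event and 1 in the second. This model violates $\varphi_C$, since $z$ and $o$ are equal and not constant. Consider any $\langle a\mid X\rangle\in\Sigma_C$, and note that $X\subseteq V$.

*Case 1.* Some member of $X$ lies outside $S_\zeta$. Then all total events of $X$ have probability zero.

*Case 2.* Some member of $X$ lies in $S_\zeta$ but is not live. Then each event of $X$ with positive probability determines all variables.

*Case 3.* All members of $X$ are live. Then $a\ne z$, and the gate $a$ is either live or outside $S_\zeta$. So $a$ is constant.

In each case (1) holds. Hence the model satisfies $\Sigma_C$. ∎

**Example 2** Example 1 is the translation of the circuit $g=x_2\wedge x_3$, $h=x_1\vee g$. Under $S_\zeta=\{x_2,g,h\}$ only $x_2$ is live, and the proof produces the following counterexample.

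| $x_1$ | $x_2$ | $x_3$ | $g$ | $h$ | $z$ | $o$ | $P$ |
|---|---|---|---|---|---|---|---|
| $\zeta$ | 0 | $\zeta$ | 0 | 0 | 0 | 0 | 1/2 |
| $\zeta$ | 0 | $\zeta$ | 1 | 1 | 1 | 1 | 1/2 |

## 5 A gap for monotone circuits

We first create a gap that is large compared with the number of inputs, and then one that is large compared with the number of all gates.

### 5.1 Recovering a truth assignment without negation

A truth assignment will be represented by a small set of inputs that covers all its prefixes. Unless a set of inputs is almost full, it covers only polynomially many strings. The circuit lists these strings in a hash table and evaluates $\psi$ on them. A collision may cause it to accept wrongly, but by monotonicity never to reject wrongly. It is therefore enough to take the conjunction over a family of hash functions, one of which has no collision.

**Lemma 3** *There is an absolute integer constant $b\ge1$ with the following property. Given $\psi$ and a power of two $q\ge m$, one can construct in time $q^{O(1)}$ a monotone circuit $C$ with $q$ inputs and at most $q^b$ gates such that:*

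1. *$C$ accepts the set of all inputs;*
2. *if $\psi$ is satisfiable, then $C$ accepts a set of at most $m^b$ inputs;*
3. *if $\psi$ is unsatisfiable, then every accepted set has more than $(1-1/m)q$ inputs.*

**Proof** Write $q=2^r$, and identify the inputs with $\{0,1\}^r$. Apply Lemma 1 with $\gamma=1$, $\ell=m+1$ and $s=m$. We apply the resulting map $\Gamma$ to nonempty strings $u$ of length at most $m$ through the injective padding $u\mapsto u10^{m-|u|}$. Then $D\le m^{O(1)}$, and every set of at most $(1-1/m)q$ inputs covers fewer than $q^2$ such strings.

For a set $T$ of inputs, let $A_i(T)$ consist of the strings of length $i$ all of whose nonempty prefixes are covered by $T$. Let $\mathrm{val}(u)$ be the integer with binary expansion $u$. The empty string has value 0 and is the only member of $A_0(T)$.

*Two-wire encoding.* For $u\in\{0,1\}^i$ put
$$\mathrm{code}(u)=(u_1,1-u_1,\dots,u_i,1-u_i).$$
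By De Morgan's laws, a Boolean circuit on $u$ can be turned into a monotone circuit of proportional size that gives the same output on $\mathrm{code}(u)$. We thus obtain monotone circuits $\Psi$ and $E_{i,e,j,x}$, of size polynomial in $m$ and $r$, such that
$$\Psi(\mathrm{code}(u))=1\iff u\text{ satisfies }\psi\qquad(u\in\{0,1\}^m),$$
$$E_{i,e,j,x}(\mathrm{code}(u))=1\iff\Gamma(ue,j)=x\qquad(u\in\{0,1\}^i).$$
Here $0\le i<m$, $e\in\{0,1\}$, $j\in[D]$, $x$ is an input, and $ue$ is $u$ followed by $e$.

*The table for a prime $p$.* For $0\le i\le m$ and $y\in\mathbb Z_p$ there is a *flag* $f_{i,y}$, which is one gate, and a *register* $\rho_{i,y}$, which is a tuple of $2i$ gates. Put $f_{0,0}=1$ and $f_{0,y}=0$ for $y\ne0$. For $i<m$ and $e\in\{0,1\}$ define the test
$$\tau_{i,y,e}=f_{i,y}\wedge\bigwedge_{j\in[D]}\ \bigvee_{x\in\{0,1\}^r}\bigl(x\wedge E_{i,e,j,x}(\rho_{i,y})\bigr).$$
The next row of the table is
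$$f_{i+1,y'}=\bigvee_{(y,e)}\tau_{i,y,e},\qquad\rho_{i+1,y'}=\bigvee_{(y,e)}\Bigl(\tau_{i,y,e}\wedge\bigl(\rho_{i,y},\mathrm{code}(e)\bigr)\Bigr).$$
Both disjunctions range over the pairs with $2y+e\equiv y'\pmod p$, and the second equation is read coordinate by coordinate. Finally, put
$$h_p=\bigvee_{y\in\mathbb Z_p}\bigl(f_{m,y}\wedge\Psi(\rho_{m,y})\bigr).$$

*The circuit.* Let $\mathcal P$ be the set of the first $mq^4$ primes. The output of $C$ is
$$\Bigl(\bigwedge_{p\in\mathcal P}h_p\Bigr)\vee\Bigl(\bigwedge_{x\in\{0,1\}^r}x\Bigr).$$
Since $m\le q$, the primes in $\mathcal P$, the size of $C$ and the construction time are bounded by fixed powers of $q$. Choose $b$ so that the size is at most $q^b$ and $mD\le m^b$. Property 1 is immediate. For the other two, evaluate $C$ on a set $T$ of inputs.

*Claim A. For every $p\in\mathcal P$, every $u\in A_i(T)$ and $y=\mathrm{val}(u)\bmod p$, we have $f_{i,y}=1$ and $\rho_{i,y}\ge\mathrm{code}(u)$ in each coordinate.*

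This holds for $i=0$. Let $ue\in A_{i+1}(T)$. Then $u\in A_i(T)$, so the induction hypothesis applies to $u$ and its residue $y$. For each $j$, the input $x=\Gamma(ue,j)$ belongs to $T$, and $E_{i,e,j,x}(\rho_{i,y})=1$ by monotonicity. Hence $\tau_{i,y,e}=1$. Since $\mathrm{val}(ue)=2\,\mathrm{val}(u)+e$, the claim follows for $ue$.

If $u$ satisfies $\psi$, let $T$ consist of all $\Gamma(v,j)$, where $v$ is a nonempty prefix of $u$ and $j\in[D]$. Then $|T|\le mD$ and $u\in A_m(T)$. Claim A and the monotonicity of $\Psi$ give $h_p=1$ for all $p\in\mathcal P$. This proves property 2.

Call $p$ *good for $T$* if, for each $i$, distinct members of $A_i(T)$ have distinct values modulo $p$.

*Claim B. If $p$ is good for $T$ and $f_{i,y}=1$, then $\rho_{i,y}=\mathrm{code}(u)$ for some $u\in A_i(T)$ with $\mathrm{val}(u)\equiv y\pmod p$.*

This too holds for $i=0$. Let $f_{i+1,y'}=1$. Consider any pair $(y,e)$ with $2y+e\equiv y'$ and $\tau_{i,y,e}=1$; at least one exists. We have $f_{i,y}=1$, so by induction $\rho_{i,y}=\mathrm{code}(u)$ for some $u\in A_i(T)$ with residue $y$. On this register, $\tau_{i,y,e}=1$ says precisely that $T$ covers $ue$. Hence $ue$ belongs to $A_{i+1}(T)$ and has residue $y'$. Because $p$ is good, all the pairs under consideration yield the same string $ue$. Therefore $\rho_{i+1,y'}=\mathrm{code}(ue)$.

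Now suppose that $C$ accepts $T$ and $|T|\le(1-1/m)q$. Then $h_p=1$ for every $p\in\mathcal P$. There are fewer than $q^4$ pairs of covered strings. The values of two distinct strings of equal length differ by a positive integer below $2^m$, which has fewer than $m$ prime divisors. So fewer than $mq^4$ primes fail to be good, and some $p\in\mathcal P$ is good for $T$. For this prime, Claim B and $h_p=1$ give a string that satisfies $\psi$. This proves property 3. ∎

### 5.2 Making the other gates negligible

The circuit of Lemma 3 has many more gates than inputs, and every gate becomes a random variable in Lemma 2. Substitution removes this difficulty. It raises the gap to a power, whereas the overhead for the non-input gates is paid only once.

**Lemma 4** *Let $c$ be an integer with $1\le c\le m/4$, and let $q$ be the least power of two with $q\ge m^{bc}$. Given $\psi$ and $c$, one can construct in time $q^{O(c)}$ a monotone circuit $C_c$ with $q^c$ inputs and at most $q^{c+b}$ gates such that:*

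1. *$C_c$ accepts the set of all inputs;*
2. *if $\psi$ is satisfiable, then $C_c$ has a certificate of size at most $q^{b+1}$;*
3. *if $\psi$ is unsatisfiable, then every accepted set has more than $\frac34q^c$ inputs.*

**Proof** Let $C_1=C$ be the circuit of Lemma 3. Obtain $C_{i+1}$ from $C$ by replacing each input with the output of a separate copy of $C_i$. Then $C_c$ satisfies property 1 and has $q^c$ inputs. Its number of gates is at most $q^b(1+q+\dots+q^{c-1})\le q^{c+b}$.

Suppose that $\psi$ is satisfiable, and fix a set $T$ of at most $m^b$ inputs accepted by $C$. For a certificate of $C_{i+1}$, take all non-input gates of the top copy of $C$, together with a certificate of each copy of $C_i$ that replaces a member of $T$. The resulting certificate of $C_c$ has size at most
$$q^b\bigl(1+m^b+\dots+m^{b(c-1)}\bigr)\le q^bm^{bc}\le q^{b+1}.$$

Suppose that $\psi$ is unsatisfiable. If $C_{i+1}$ accepts, then more than $(1-1/m)q$ of its disjoint copies of $C_i$ accept. By induction, every set accepted by $C_c$ has size greater than
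$$(1-1/m)^cq^c\ge(1-c/m)q^c\ge\tfrac34q^c.\qquad∎$$

**Theorem 1** *For every $\varepsilon\in(0,1/2)$ it is NP-hard to distinguish, among monotone circuits with $N$ gates and unrestricted depth, those with a certificate of size at most $N^\varepsilon$ from those whose accepted sets all have more than $N^{1-\varepsilon}$ inputs.*

**Proof** Apply Lemma 4 with a constant $c\ge(b+1)/\varepsilon$. The construction takes polynomial time, and $q^c\le N\le q^{c+b}$. Hence $q^{b+1}\le N^\varepsilon$ and $N^{1-\varepsilon}\le q^{c-1}<\frac34q^c$. ∎

Every certificate contains an accepted set, and $\varepsilon$ is arbitrary. Theorem 1 therefore gives the bound on minimum monotone satisfying assignments stated in Section 2.

## 6 The threshold

We now determine the complexity of $\mathrm{Gap}(\alpha,\beta)$ for all rational $\alpha,\beta\in(0,1)$.

### 6.1 The algorithm

**Theorem 2** *If $\alpha+\beta\le1$, then $\mathrm{Gap}(\alpha,\beta)$ can be solved in polynomial time. In the Yes case, the algorithm finds a sufficient set of size at most $n-n^\beta$.*

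**Proof** Put $k=\lfloor n^\alpha\rfloor$, and partition $S$ into $k+2$ blocks whose sizes differ by at most one. For every pair of blocks, test whether the complement of their union is sufficient. Answer Yes if some test succeeds.

Any two blocks together contain at least $2\lfloor n/(k+2)\rfloor=(2-o(1))n^{1-\alpha}$ variables. For large $n$ this is at least $n^\beta$, so a successful test exhibits a sufficient set of size at most $n-n^\beta$. Conversely, a sufficient set of size at most $k$ misses two of the blocks, and the test for this pair succeeds. The finitely many remaining values of $n$ are handled by exhaustive search. ∎

### 6.2 The lower bound

In the unsatisfiable case, Lemma 4 still lets a certificate omit most gates. We attach growing layers of AND gates below the inputs of $C_c$. The layers are wired by dispersers, so that the number of omitted gates hardly grows from one layer to the next.

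**Theorem 3** *If $\alpha+\beta>1$, then $\mathrm{Gap}(\alpha,\beta)$ is NP-hard. This holds even if every premise has the form $\langle a\mid X\rangle$ with $|X|\le2$ and the conclusion has the form $\langle z\mid\emptyset\rangle$.*

**Proof** *Constants.* For a large integer $w$ put $t=\lfloor\alpha w\rfloor-b-2$ and $c=w-t$. Then $c+b+2\le(1-\alpha)w+2b+5$. Since $1-\alpha<\beta$, we can fix $w$ so that $c,t\ge1$ and
$$t+b+2\le\alpha(c+t),\qquad c+b+2\le\beta(c+t).\tag{2}$$
Fix also a rational $\gamma>0$ with $(1+\gamma)^tc\le c+\frac12$. All implied constants below may depend on $\alpha$ and $\beta$, and $m$ is taken sufficiently large.

*Layers.* Let $C_c$ and $q=2^r$ be given by Lemma 4. Let $L_0$ be the set of inputs of $C_c$. For $1\le i\le t$, let $L_i$ be a set of new gates, identified with $\{0,1\}^{r(c+i)}$. Thus $|L_i|=q^{c+i}$ for $0\le i\le t$. Define
$$r_0=rc-1,\qquad r_{i+1}=\lceil(1+\gamma)r_i\rceil+1,\qquad M_i=2^{r_i-1}.$$
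By induction, $r_i\le(1+\gamma)^i(rc+2i)$. For large $r$ and $i\le t$, this is at most $r(c+1)-1$. Consequently
$$M_0=\tfrac14|L_0|,\qquad 2^{r_i}\le\tfrac12|L_i|,\qquad M_i\le q^{c+1}\qquad(0\le i\le t).\tag{3}$$

For $i<t$, Lemma 1 with $s=2$ gives a map $\Gamma_i:L_{i+1}\times[D_i]\to\{0,1\}^{r_i}$ under which every set of size at most $M_i$ covers fewer than $M_{i+1}$ members of $L_{i+1}$. Put $\Delta=2q\max_iD_i$. Then $\Delta\le q(\log q)^{O(1)}$.

*Wiring.* Fix $i<t$. Group the pairs $(v,j)\in L_{i+1}\times[D_i]$ by the value of $\Gamma_i(v,j)$. Cut each group into as few *packets* of at most $\Delta$ pairs as possible. The *label* of a packet is the common value of $\Gamma_i$ on it. By (3), the number of packets is at most
$$\frac{|L_{i+1}|D_i}{\Delta}+2^{r_i}\le\frac{|L_i|}{2}+\frac{|L_i|}{2}.$$
We can therefore assign the packets to distinct gates of $L_i$.

Make each $x\in L_i$ the conjunction of those $v\in L_{i+1}$ that occur in its packet, or the empty conjunction if it has no packet. Implement this conjunction by a tree of at most $\Delta$ AND gates, with root $x$ and otherwise new gates. If $x$ is live, then so are all gates of its tree and all gates that occur in its packet.

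The resulting circuit $C^*$ has input set $L_t$, accepts $L_t$, and is constructed in polynomial time. Translate it by Lemma 2. The instance has the required form and $n\ge|L_t|=q^{c+t}$ variables.

*The satisfiable case.* Take a certificate $U_0$ of $C_c$ with $|U_0|\le q^{b+1}$. Put $W_0=U_0\cap L_0$, and let $W_{i+1}$ consist of the gates that occur in the packets of the members of $W_i$. Then $|W_i|\le q^{b+1}\Delta^i$.

Let $U$ be the union of $U_0$, of $W_t$, and of the trees of all members of $W_0,\dots,W_{t-1}$. By downward induction on $i$, every member of $W_i$ is live under $U$. Hence $U$ is a certificate of $C^*$. For large $q$, Lemma 2 and (2) give
$$\mu\le|U|\le(t+2)\,q^{b+1}\Delta^t\le q^{t+b+2}\le n^\alpha.$$

*The unsatisfiable case.* Let $U$ be any certificate of $C^*$. We claim that, for each $i\le t$, at most $M_i$ gates of $L_i$ are not live under $U$.

The live gates of $L_0$ form a set accepted by $C_c$. So Lemma 4 and (3) prove the claim for $i=0$. Assume it for some $i<t$. Let $T$ be the set of labels of the packets assigned to non-live gates of $L_i$. Then $|T|\le M_i$. If $T$ does not cover $v\in L_{i+1}$, then some pair $(v,j)$ lies in a packet whose label is outside $T$. This packet is assigned to a live gate, and so $v$ is live. Thus $T$ covers every non-live gate of $L_{i+1}$. There are fewer than $M_{i+1}$ covered gates, which proves the claim.

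A variable outside $U$ is $z$, $o$, a gate of $C_c$, a gate in the tree of a non-live member of some $L_i$ with $i<t$, or a non-live member of $L_t$. For large $q$, (3) and (2) give
$$n-|U|\le2+q^{c+b}+(t+1)\,\Delta\,q^{c+1}<q^{c+b+2}\le n^\beta.$$
By Lemma 2, $\mu>n-n^\beta$. ∎

### 6.3 Consequences

Both $\mu$ and $n-\mu$ are trivially approximable within a factor of $n$. For $\mu$, test the empty set and otherwise return $S$. For $n-\mu$, try to spare one variable. The exponent cannot be improved in either case, unless P = NP.

**Corollary 1** *For every rational $\varepsilon\in(0,1)$, it is NP-hard to approximate $\mu$ within $n^{1-\varepsilon}$, and it is NP-hard to approximate $n-\mu$ within $n^{1-\varepsilon}$.*

**Proof** For $\mu$, apply Theorem 3 with $\alpha=\varepsilon/2$ and $\beta=1-\varepsilon/4$. The two cases differ by a factor of at least $(n-n^\beta)/n^\alpha$, which exceeds $n^{1-\varepsilon}$ for large $n$. For $n-\mu$, exchange $\alpha$ and $\beta$. ∎

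A stronger assumption brings the lower bound closer to $n$.

**Corollary 2** *There is a constant $K$ with the following property. If $\mu$ can be approximated in polynomial time within $n/2^{K\sqrt{\log n\log\log n}}$ for all large $n$, then satisfiability of 3-CNF formulae with $m$ variables and at most $m$ clauses can be decided in time $2^{O(\sqrt m)}$.*

**Proof** Apply Lemma 4 with $c=\lceil m^{1/5}\rceil$, and then Lemma 2. We have $q^c\le n\le2q^{c+b}$. Hence $\log q=\Theta(c\log m)$ and $\log n=\Theta(c^2\log m)=O(\sqrt m)$. It follows that $\log q=O(\sqrt{\log n\log\log n})$. The values of $\mu$ in the two cases differ by a factor greater than $\frac34q^{c-b-1}\ge n/q^{2b+2}$. For suitable $K$, the approximation therefore decides satisfiability in time $n^{O(1)}=2^{O(\sqrt m)}$. ∎

Link maps $I(Y,Z\mid X)$ to the propositional formula
$$\bigvee_{a\in X}\neg a'\ \vee\ \bigwedge_{a\in Y}a'\ \vee\ \bigwedge_{a\in Z}a'.$$
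Write $\Sigma'$ and $\varphi'$ for the images of $\Sigma$ and $\varphi$. He proves that $\Sigma\models_{S_\zeta}\varphi$ holds exactly when $\Sigma'$ entails $\varphi'$ in the $\mathcal S$-3 logic of [18] with $\mathcal S=\{a':a\in S_\zeta\}$ [15, Theorem 3]. This gives the following.

**Corollary 3** *Theorems 2 and 3 and Corollaries 1 and 2 hold for the propositional images of instances, with $\mu$ the least size of a set $\mathcal S$ for which $\Sigma'$ entails $\varphi'$ in $\mathcal S$-3 logic.* ∎

**Remark 1** The lower bound can also be read in terms of discarded events. Suppose that the variables are zero independently, each with probability $n^{-1/2}$. Declaring $S_\zeta$ zero-free then retains probability $(1-n^{-1/2})^{|S_\zeta|}$. Apply Theorem 3 with $\alpha=1/3$ and $\beta=3/4$. It is NP-hard to tell whether some sufficient set retains probability at least $1-n^{-1/6}$, or every sufficient set retains at most $\exp(-\sqrt n/2)$. ∎

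## 7 Conclusion and Future Work

A declaration of zero-free variables can be checked in almost linear time, but a good one is hard to find. If $n^\alpha$ zero-free variables suffice, then $n^{1-\alpha}$ variables can be spared in polynomial time. Unless P = NP, no larger exponent can be guaranteed. The obstruction is already present for premises that condition on two variables.

Three questions remain open.

1. What is the complexity for premises that condition on at most one variable? Our translation of AND gates does not apply to them.
2. Does the gap of Theorem 1 hold for monotone formulae, or for circuits whose depth is a constant depending on $\varepsilon$? The table of Lemma 3 reuses its gates, and its depth grows with $m$.
3. What is the true running time above the threshold? Using $k+j$ blocks in Theorem 2 and sparing $j=2\lceil n^{\alpha+\beta-1}\rceil$ of them solves $\mathrm{Gap}(\alpha,\beta)$ with at most $n^j$ implication tests. Our reduction does not show that the exponent $\alpha+\beta-1$ is optimal.
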